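\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lsm}{l_{\mathrm{sm}}}
\newcommand{\lns}{l_{\mathrm{ns}}}
\newcommand{\PP}{\mathrm{PP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Inf}{Inf}
\begin{document}
\title{Low-Dimensional DeepWalk Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DeepWalk \cite{deepwalk} learns node vectors by running the Skip-Gram model \cite{mikolov} on random walks. Yang and Liu \cite{yangliu}, following Levy and Goldberg \cite{levy}, showed that it factorizes a matrix of log walk probabilities once the dimension $d$ is so large that all inner products can be chosen freely. In applications $d$ is far below the number $n$ of nodes. We prove that in this regime no efficient method can approach the softmax optimum, unless $\mathrm P=\mathrm{NP}$. For every fixed window, every $\eps>0$ and every dimension $12\le d\le n^{c}$, it is NP-hard to tell whether the best perplexity is at most $n^{\eps}$, or is at least $n^{1-\eps}$ even with any constant multiple of $d$ dimensions. Here $c>0$ depends on the fixed parameters. The exponent of the gap is optimal, since zero vectors have perplexity $n$. Negative Sampling behaves differently: its best $d$-dimensional loss can be matched up to an additive $\eps$ in polynomial time, in a dimension independent of $n$. Section 3 treats graphs for which the factorization does exist in low dimension.
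\end{abstract}

\section{Notation}
Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes. Its transition matrix is $A$ and its stationary distribution is $\pi_i=\deg(i)/2|E|$. For window size $t$ put
$$P=\frac{A+A^2+\dots+A^t}{t}.$$
Under the ideal sampling of \cite{yangliu}, the node-context pair $(i,j)$ has frequency $\pi_iP_{ij}$.

A $d$-dimensional embedding consists of node vectors $W_i$ and context vectors $H_j$ in $\R^d$. We identify it with $X=WH^T$, an arbitrary matrix of rank at most $d$. No bound is placed on its entries. With $\phi(x)=\log(1+e^x)$ and $k\ge1$ negative samples, the two losses are
\begin{align*}
\lns(X)&=\sum_{i,j}\pi_iP_{ij}\,\phi(-X_{ij})+k\sum_{i,j}\pi_i\pi_j\,\phi(X_{ij}),\\
\lsm(X)&=\sum_{i,j}\pi_iP_{ij}\Big(\log\sum_{j'}e^{X_{ij'}}-X_{ij}\Big).
\end{align*}
The best \emph{perplexity} in dimension $d$ is $\PP_d(G)=\inf_{\rank X\le d}e^{\lsm(X)}$. Taking $X=0$ shows that $1\le\PP_d(G)\le n$. Without a rank constraint, the softmax optimum is $M_{ij}=\log P_{ij}$ \cite{yangliu}. Its loss is the entropy $l_0=-\sum\pi_iP_{ij}\log P_{ij}$.

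We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\mean$ for the average entry. $S^+$ and $S^-$ are the entrywise positive and negative parts of $S$. For $K\times K$ matrices put $\langle R,S\rangle=\frac1K\sum_{x,y}R_{xy}S_{xy}$. The nuclear norm of $S$ is at most $\sqrt{\rank S}\,\|S\|_F$, so
\begin{equation}\label{mix}
|\langle R,S\rangle|\le\|R\|\sqrt{\rank S}\,\|S\|_{\max}.
\end{equation}

The question is whether some efficient procedure, such as a truncated SVD of $M$, comes close to the optimum when $d\ll n$.

\section{Proof}
Qiu et al. \cite{qiu} turned the factorization view into an SVD algorithm. The true low-dimensional objectives have been analyzed on block models \cite{davison,harker}. Weighted least-squares surrogates of them are instances of weighted low-rank approximation \cite{arora}, which is NP-hard \cite{gillis}. That result needs freely chosen weights and targets, whereas in DeepWalk the graph determines both. We know of no earlier hardness result for either loss above. We prove the following two theorems.

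\begin{theorem}[Negative Sampling]\label{ns}
For all $d,k\ge1$ and $0<\eps<1$ there are $D=(2dk/\eps)^{O(d^2)}$ and a randomized algorithm with the following property. Given $G$ and $t$, it runs in time polynomial in $n,t,D$, and with probability at least $1/2$ it returns $X^*$ of rank at most $D$ with
$$\lns(X^*)\le\inf_{\rank X\le d}\lns(X)+\eps .$$
\end{theorem}

\begin{theorem}[Softmax]\label{main}
Fix integers $t,C\ge1$ and $0<\eps<1/2$. There is $c>0$ such that the following holds for every polynomial-time computable $d=d(n)$ with $12\le d\le n^c$ for large $n$. It is NP-hard to distinguish between
$$\PP_d(G)\le n^{\eps}\qquad\text{and}\qquad\PP_{Cd}(G)\ge n^{1-\eps}.$$
\end{theorem}

Both proofs must handle vectors of arbitrary length. They do so through the following form of Clarkson's sampling argument \cite{clarkson}. Simplices may have any dimension up to $d$.

\begin{lemma}\label{simplex}
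Let $\nu$ be a probability distribution on affine functions on $\R^d$, and let $0<\gamma\le1/2$. Each point $u$ of a finite set in $\R^d$ can be assigned a simplex $\sigma(u)\ni u$ such that
$$\nu\{f:\ f(u)\ge0>\min\nolimits_{\sigma(u)}f\}\le\gamma ,$$
and at most $\Phi(d,\gamma)=(2d/\gamma)^{O(d^2)}$ different simplices are used.
\end{lemma}
\begin{proof}
As $u$ and the simplex vary, the displayed sets are Boolean combinations of $d+2$ halfspaces in $\R^{d+1}$. Their VC dimension is therefore $O(d^2\log 2d)$. By the net theorem \cite{hw}, some set $\mathcal N$ of $(2d/\gamma)^{O(1)}$ affine functions meets every one of them that has measure above $\gamma$.

Fix a cube containing all the points. Given $u$, intersect the cube with the halfspaces $\{f\ge0\}$ for those $f\in\mathcal N$ with $f(u)\ge0$. By Carath\'eodory's theorem, $u$ lies in a simplex $\sigma(u)$ spanned by vertices of this polytope. The displayed set then misses $\mathcal N$, so its measure is at most $\gamma$. Every vertex is determined by $d$ of $|\mathcal N|+2d$ fixed hyperplanes, which bounds the number of simplices.
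\end{proof}

\subsection{Negative Sampling}
We prove Theorem \ref{ns} with $4\eps$ in place of $\eps$. The idea is to round $X$ upwards. This cannot hurt on positive pairs, and Lemma \ref{simplex} controls the cost on negative pairs.

Let $X=WH^T$ have dimension $d$. Put $\beta=\log\frac{k+1}{\eps}$ and let $\clip$ denote truncation to $[-\beta,\beta]$. Since $\phi(\clip x)\le\phi(x)+e^{-\beta}$, we have $\lns(\clip X)\le\lns(X)+\eps$.

Apply Lemma \ref{simplex} to the points $W_i$, with $\gamma=\eps/(4k\beta)$ and $f(y)=\tau-y\cdot H_j$. Here $j\sim\pi$, and $\tau$ is independent and uniform in $[-\beta,\beta]$. Define
$$Y_{ij}=\clip\Big(\max_{y\in\sigma(W_i)}y\cdot H_j\Big)\ge\clip X_{ij}.$$
For fixed $j$, the event in the lemma has probability $(Y_{ij}-\clip X_{ij})/2\beta$. Hence $\sum_j\pi_j(Y_{ij}-\clip X_{ij})\le\eps/k$ for every $i$. As $\phi$ is increasing and $1$-Lipschitz, $\lns(Y)\le\lns(X)+2\eps$.

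The matrix $Y$ has at most $\Phi=\Phi(d,\gamma)$ different rows. So it belongs to
$$\mathcal K=\{(a_i\cdot b_j)_{i,j}:\ |a_i|^2\le1,\ |b_j|^2\le\Phi\beta^2\},$$
where the vectors may have any dimension. This is a max-norm ball \cite{srebro}, and it does not depend on $X$. Minimizing $\lns$ over $\mathcal K$ is a convex program in the Gram matrix of the vectors. The algorithm solves it to accuracy $\eps$ by the ellipsoid method.

It then draws independent uniform sign vectors $g_1,\dots,g_D$ and returns
$$X^*_{ij}=\frac1D\sum_{s=1}^D(a_i\cdot g_s)(b_j\cdot g_s),\qquad D=\lceil8\Phi\beta^2(k+1)^2/\eps^2\rceil .$$
Each entry has mean $a_i\cdot b_j$ and variance at most $2\Phi\beta^2/D$. The weights in $\lns$ sum to $k+1$, so the expected absolute change in the loss is at most $\eps/2$. Markov's inequality finishes the proof. \qed

\subsection{Softmax}
Graph coloring is a standard source of hardness for matrix completion \cite{peeters,hardt,chawin}, and we also start from it. Each vertex becomes a \emph{block}, a graph whose walks can be predicted well only with very large scores. Adjacent blocks are joined by a few paths, which force the scores between them to be moderate. Given a coloring, blocks of one color can share their dimensions. Conversely, a good embedding yields a low-rank matrix that is large on part of the diagonal and moderate on all edges. We first show that it is hard to distinguish nearly 4-colorable graphs from graphs with no such matrix.

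\subsubsection*{The coloring instance}
\begin{lemma}\label{color}
For every integer $D\ge1$ and $0<\delta<1/2$, it is NP-hard to distinguish the following cases for a simple graph $F_0$.
\begin{itemize}
\item \emph{Yes:} all but a $\delta$ fraction of the vertices can be properly $4$-colored.
\item \emph{No:} if $\rank Z\le D$ and $|Z_{ab}|\le1$ for all adjacent $a,b$, then $|Z_{aa}|<2D$ for all but a $\delta$ fraction of the vertices $a$.
\end{itemize}
\end{lemma}

Unlike in \cite{hardt,chawin}, $Z$ is neither bounded nor positive semidefinite. The graph is that of Dinur, Mossel and Regev \cite{dmr}, combined with tuples of constraints as in Khot and Regev \cite{kr}. Lemma \ref{simplex} supplies large homogeneous rectangles, in the spirit of \cite{apprs}. We use two known results.

A \emph{2-to-1 game} has left and right vertices, with alphabets $\Sigma$ and $\Sigma'$. Each constraint $e$ joins a left vertex to a right vertex. It carries a map $\rho_e:\Sigma\to\Sigma'$ whose fibers have size at most two, and it is satisfied if $\rho_e$ sends the left label to the right label. The 2-to-1 Games Theorem \cite{kms1,dkkms,bks,kms2} says that for every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. By duplicating left vertices and constraints in proportion to their weights, we may assume that the game is unweighted and left-regular.

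For a function on a uniform product space, $\Inf_a^{\le\kappa}f$ is the total squared Fourier weight of the terms of degree at most $\kappa$ that involve coordinate $a$. Its square root is a seminorm bounded by $\|f\|_2$, and $\sum_a\Inf_a^{\le\kappa}f\le\kappa\|f\|_2^2$. Let $T$ be a symmetric, irreducible, aperiodic Markov matrix, and let $\gamma'>0$. By \cite[Theorem 3.1]{dmr} there are $\kappa,\eta>0$, independent of the number of coordinates, with the following property. If $[0,1]$-valued functions $f,g$ have means at least $\gamma'$ and $\mathbb E[f\cdot T^{\otimes}g]=0$, then some coordinate has $\Inf^{\le\kappa}\ge\eta$ for both.

As in \cite{dmr}, we take $T$ on $[4]^2$ with the following nonzero entries, where different letters are different colors:
$$T_{aa,bb}=\tfrac1{12},\qquad T_{aa,bc}=T_{bc,aa}=\tfrac18,\qquad T_{ab,ce}=\tfrac38 .$$
It is irreducible and aperiodic, and it moves only between pairs with no common color.

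\begin{proof}[Proof of Lemma \ref{color}]
Choose $\gamma>0$ with $6\gamma(D+1)^2<(\delta/2)^{D+1}$, and take $\kappa,\eta$ for $\gamma'=\gamma/\Phi(D,\gamma)$. An integer $\lambda\ge1$, depending only on $D,\kappa,\eta$, is specified below. Take a game with $\zeta<\delta/(4D^2\lambda^2(\lambda+1)^2)$.

A \emph{tuple} $w=(v;e_0,\dots,e_\lambda)$ is a left vertex with a sequence of constraints at it. The vertices of $F_0$ are the pairs $(w,x)$ with $x\in[4]^\Sigma$. Join $(w,x)$ to $(w',x')$ if, for some position $i$, the constraints $e_i,e'_i$ have the same right end and
$$x_a\ne x'_{a'}\quad\text{whenever}\quad\rho_{e_i}(a)=\rho_{e'_i}(a').$$
This creates no loops.

Suppose a labeling has value at least $1-\zeta$. If it satisfies all constraints of $w$, give $(w,x)$ the color $x_a$, where $a$ is the label of $v$. This coloring is proper and omits at most a fraction $(\lambda+1)\zeta\le\delta$.

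Now suppose that $Z_{ab}=W_a\cdot H_b$, with vectors in $\R^D$, violates the No condition. We show that the value exceeds $\zeta$. Call a vertex $a$ \emph{heavy} if $|Z_{aa}|\ge2D$. Call $w$ \emph{rich} if $(w,x)$ is heavy for at least a $\delta/2$ fraction of the $x$. At least a $\delta/2$ fraction of the tuples are rich.

\emph{Short lists.} Let $\mathcal F_w$ consist of all sets $\{x:W_{(w,x)}\in\Omega\}$ and $\{x:H_{(w,x)}\in\Omega\}$, where $\Omega$ is an intersection of at most $2D$ closed halfspaces. Let $\Lambda(w)$ be the set of labels $a$ such that the indicator of some member has $\Inf_a^{\le2\kappa}\ge\eta/2$.

The VC dimension of $\mathcal F_w$ is bounded in terms of $D$. So its indicators have an $L^2$ cover of radius $\sqrt{\eta/8}$, consisting of indicators, whose size is bounded in terms of $D$ and $\eta$ \cite{haussler}. Each label of $\Lambda(w)$ has influence at least $\eta/8$ on some element of the cover. Each element has at most $16\kappa/\eta$ such labels. Thus $|\Lambda(w)|\le\lambda$ for some $\lambda=\lambda(D,\kappa,\eta)$.

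\emph{Disjoint lists force small entries.} Suppose $e_i,e'_i$ have the same right end, and $\rho_{e_i}(\Lambda(w))$ and $\rho_{e'_i}(\Lambda(w'))$ are disjoint. We claim that, for independent uniform $x,x'$,
\begin{equation}\label{small}
\Pr\big[\,|Z_{(w,x),(w',x')}|\ge2\,\big]<6\gamma .
\end{equation}
Otherwise we may assume, by symmetry, that the entry is at least $2$ with probability at least $3\gamma$. Apply Lemma \ref{simplex} to the points $W_{(w,x)}$ and the random function $f(y)=y\cdot H_{(w',x')}-2$. For at least a $\gamma$ fraction of the $x$, we have $f(W_{(w,x)})\ge0$ with probability at least $2\gamma$. Let $\sigma$ be the simplex assigned most often to these $x$. Then the sets
$$\{x:W_{(w,x)}\in\sigma\}\in\mathcal F_w,\qquad\{x':\min_{y\in\sigma}y\cdot H_{(w',x')}\ge2\}\in\mathcal F_{w'}$$
have measure at least $\gamma'$. All entries between them are at least $2$, so no edge joins them.

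Group the coordinates into pairs by the fibers of $\rho_{e_i}$ and $\rho_{e'_i}$, filling short fibers with dummy coordinates. The two indicators become functions on $([4]^2)^{\Sigma'}$ with zero inner product under $T^\otimes$. So some right label has influence at least $\eta$ on both. On each side, one of its preimages has $\Inf^{\le2\kappa}\ge\eta/2$ \cite[Claim 2.7]{dmr}. This label lies in both projected lists, which proves (\ref{small}).

\emph{Decoding.} Fix a position $i$ and a right vertex $u$. Consider the rich tuples whose $i$-th constraint ends at $u$. Suppose that $D+1$ of them, with repetition allowed, have pairwise disjoint projected lists. Choose an independent random $x$ for each. By (\ref{small}) and the choice of $\gamma$, with positive probability all $D+1$ vertices are heavy and all entries between them are below $2$ in absolute value. This gives a strictly diagonally dominant matrix of order $D+1$, contradicting $\rank Z\le D$.

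So these projected lists are nonempty, and the union $\Lambda_i(u)$ of a maximal disjoint subfamily has at most $D\lambda$ labels and meets all of them.

Let $w$ be rich, with right ends $u_0,\dots,u_\lambda$. For each $i$, some $a_i\in\Lambda(w)$ has $\rho_{e_i}(a_i)\in\Lambda_i(u_i)$. Two of these $\lambda+1$ labels coincide. Hence there are fixed $i\ne j$ such that at least a fraction $\delta/(2(\lambda+1)^2)$ of all tuples have a label $a$ with $\rho_{e_i}(a)\in\Lambda_i(u_i)$ and $\rho_{e_j}(a)\in\Lambda_j(u_j)$.

Label each right vertex $u$ by a random element of $\Lambda_i(u)$. At each left vertex choose a random constraint $e'$, ending at $u'$, and then a random label in $\rho_{e'}^{-1}(\Lambda_j(u'))$. Use any label if a set is empty. The expected value is at least
$$\frac{\delta}{2(\lambda+1)^2}\cdot\frac1{D\lambda}\cdot\frac1{2D\lambda}>\zeta .$$
\end{proof}

\subsubsection*{The blocks}
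From now on $\eps<1/20$. Implied constants may depend on all fixed parameters. Choose integers $h>t$, $m\ge h$ and $p\ge2$ such that $t/h$, $(2h+2)/m$ and $4/(2p+1)$ are all below $\eps/4$. For a large power of two $z$, put
$$L=z^{2p+1},\quad K=2L^{m^2+2m},\quad\Delta=z^{2pm+2m^2},\quad r_1=\binom{m^2+2h}{2h}.$$
Then $z^4\le\Delta\le K^\eps$. We use two regular graphs on $K$ nodes.

The graph $\Gamma_1$ is a disjoint union of cliques of size $\Delta$. It serves for small $d$.

The graph $\Gamma_2$ serves for large $d$, where cliques could be separated by short vectors. Its nodes are $\mathcal G\times\{0,1\}$, where $\mathcal G=\Z_L^{m\times m}\times\Z_L^m\times\Z_L^m$. Join $(y,0)$ to $(y+g,1)$ for each of the $\Delta$ distinct elements
$$g=(uv^T+\Xi,\ u,\ v),\qquad u,v\in[z^p]^m,\quad\Xi\in[z^2]^{m\times m}.$$
The idea of hiding a bilinear relation by noise comes from the separation of sign-rank and discrepancy in \cite{hhl}. The quadratic score for cliques below is close to a construction in \cite{chanpuriya}. Write $A_\Gamma,P_\Gamma$ for the matrices $A,P$ of $\Gamma$. They are doubly stochastic.

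\begin{lemma}\label{block}
Let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$, with $z$ sufficiently large.
\begin{enumerate}
\item[(a)] There are a set of at least $(1-\eps)K$ \emph{interior} nodes and a nonnegative matrix $Q$ with the following properties. If $x$ is interior and $y$ is within distance $t$ of $x$, then $Q_{xy}\le1$. Each row has at most $K^\eps$ entries below $z$. For every real $a$, the matrix $(a-Q_{xy})$ has rank at most $3$ for $\Gamma_1$ and at most $r_1$ for $\Gamma_2$.
\item[(b)] Let $S\ge0$ have rank at most $r$, with $\sum_ye^{-S_{xy}}\le1$ for all $x$. Suppose $S\le B$ on $I\times J$, where $|I|,|J|\ge(1-\eps)K$. Assume $(2B+1)^r\le z$ for $\Gamma_1$ and $rB^2\le z$ for $\Gamma_2$. Then $\langle P_\Gamma,S\rangle\ge(1-5\eps)\log K$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The graph $\Gamma_1$.} Number the cliques, and let $\iota(x)$ be the number of the clique of $x$. Then $Q_{xy}=z(\iota(x)-\iota(y))^2$ proves (a), with all nodes interior.

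For (b), the columns of $S$ restricted to $I\times J$ lie in a ball of radius $B$ in a subspace of $\ell_\infty(I)$ of dimension at most $r$. By the volume bound, they fall into at most $(2B+1)^r\le z$ classes of diameter at most $2$. Call a class \emph{large} if it has at least $\eps K/z$ columns. A pair $(x,y)$ drawn from $P_\Gamma/K$ has uniform marginals, so
\begin{equation}\label{class}
\Pr[\,x\in I\text{ and }y\text{ is in a large class}\,]\ge1-3\eps .
\end{equation}
For such a pair, $1\ge(\eps K/z)e^{-S_{xy}-2}$. Hence $S_{xy}\ge(1-2\eps)\log K$, and (b) follows.

\emph{Part (a) for $\Gamma_2$.} Let $Y_x\in\{0,\dots,L-1\}^{m\times m}$ be the matrix coordinate of $x$. Define
$$Q_{xy}=(L^tz^{2h})^{-2}\sum(\text{$h\times h$ minors of }Y_x-Y_y)^2 .$$
This is a polynomial of degree $2h$ in $Y_y$, which gives the rank bound. The sum equals the $h$-th elementary symmetric function of $s_1^2\ge\dots\ge s_m^2$, the squared singular values of $Y_x-Y_y$.

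One step changes each entry by at most $2L/z$ modulo $L$. Call $x$ interior if all entries of $Y_x$ are more than $2tL/z$ away from $0$ and $L-1$. Only an $O(1/z)$ fraction of nodes fail this. If $x$ is interior and $y$ is within distance $t$, then $Y_x-Y_y$ is, over the integers, a matrix of rank at most $t$ plus a matrix with entries of size at most $tz^2$. So $s_1=O(L)$ and $s_{t+1}=O(z^2)$, which gives $Q_{xy}=O(z^{-4t})\le1$.

If $Q_{xy}<z$, then $s_h\le\rho:=L^{t/h}z^3$. So $Y_x-Y_y$ is entrywise within $\rho$ of a matrix $\sum_{i<h}a_ib_i^T$ with $|a_i|\le1$ and $|b_i|\le mL$. Rounding the $a_i$ to multiples of $1/L$ and the $b_i$ to integers changes each entry by $O(1)$. Counting also the other coordinates of $y$, there are $O(L^{2hm+2m}\rho^{m^2})\le K^\eps$ such nodes $y$.

\emph{Part (b) for $\Gamma_2$.} Let $\Theta$ be the transition matrix that adds a uniform element of $[L/z^4]^{m\times m}$ to the matrix coordinate. Its entries are at most $(z^4/L)^{m^2}\le K^{\eps-1}$. We claim that
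\begin{equation}\label{smooth}
\|P_\Gamma-P_\Gamma\Theta\|\le\|A_\Gamma-A_\Gamma\Theta\|=O(z^{-1/2}).
\end{equation}
The first inequality holds because $\|A_\Gamma\|\le1$. The second norm is the maximum of $|\mathbb E_g\chi(g)|\,|1-\hat\Theta(\chi)|$ over the characters $\chi$ of $\mathcal G$. Let $\alpha_{ij}\in(-\frac12,\frac12]$ be the matrix frequencies of $\chi$, and choose $(i,j)$ to maximize $\alpha=|\alpha_{ij}|$. There are three cases.

If $\alpha\le z^3/L$, then $|1-\hat\Theta(\chi)|\le2\pi m^2/z$.

If $\alpha\ge1/z$, averaging over $\Xi_{ij}$ gives $|\mathbb E\chi(g)|\le1/(2\alpha z^2)\le1/z$.

Otherwise put $U=z^p$, and condition on all variables except $u=u_i$ and $v=v_j$. Then $\chi(g)=f_1(u)f_2(v)e^{\pm2\pi\mathrm i\alpha uv}$ with $|f_1|=|f_2|=1$. By Cauchy--Schwarz, the squared modulus of its mean is at most
$$\mathbb E_{v,v'}\big|\mathbb E_ue^{2\pi\mathrm i\alpha u(v-v')}\big|\le\Pr\big[\mathrm{dist}(\alpha(v-v'),\Z)<z/U\big]+\frac1{2z}.$$
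For fixed $v'$, at most $\alpha U+2$ integers can be approached this closely, each by at most $2z/(\alpha U)+1$ values of $v$. So the probability is at most
$$\frac{2z}U+\alpha+\frac{4z}{\alpha U^2}+\frac2U=O(1/z),$$
because $U\ge z^2$ and $\alpha U^2\ge z^2$. This proves (\ref{smooth}).

Let $S^\circ$ equal $S$ on $I\times J$ and zero elsewhere. Its rank is at most $r$. By (\ref{mix}) and (\ref{smooth}),
$$\langle P_\Gamma,S\rangle\ge\langle P_\Gamma,S^\circ\rangle\ge\langle P_\Gamma\Theta,S^\circ\rangle-O(1).$$
Each row of $S$ has at most $K^{1-2\eps}$ entries below $(1-2\eps)\log K$. The matrix $P_\Gamma\Theta$ is doubly stochastic, with entries at most $K^{\eps-1}$. Hence
$$\langle P_\Gamma\Theta,S^\circ\rangle\ge(1-2\eps-K^{-\eps})(1-2\eps)\log K,$$
and (b) follows.
\end{proof}

\subsubsection*{The graph $G$}
Powers of constant-degree expanders \cite{hlw} give an absolute integer constant $c_0$ with the following property. For every $N\ge2$ and every order that is a power of two, we can efficiently construct a symmetric doubly stochastic matrix $R_0$ that has at most $N^{c_0}$ nonzero entries per row and is within $N^{-3}$ of the uniform transition matrix in operator norm.

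Take $F_0$ from Lemma \ref{color} with $\delta=\eps$ and rank $D_0=\lceil32Cr_1/\eps\rceil$. Let it have $N_0$ vertices. Taking disjoint copies, we may assume that $N_0$ is large. Put
$$N=N_0^2,\qquad B=N^{c_0+9},$$
and let $z$ be the least power of two with $z\ge(2B+1)^{D_0}$. The graph will have $n=K\Delta$ nodes. Thus $n\le N_0^{1/c}$ for a constant $c>0$, which is the $c$ of the theorem. In particular $d=d(n)\le N_0$.

Put $r=Cd+1$. If $d<4r_1$, take $\Gamma=\Gamma_1$ and $s=1$. Otherwise take $\Gamma=\Gamma_2$ and $s=\lfloor d/4r_1\rfloor$. In both cases
\begin{equation}\label{rank}
r\le16Cr_1s\le\eps sD_0/2,\qquad r=O(\sqrt N),
\end{equation}
and the condition on $r,B,z$ in Lemma \ref{block}(b) holds.

Let $q$ be the largest power of two with $q\le\Delta/N^{c_0+3}$. Let $R$ be the tensor product of $R_0$, of order $K/q$, with the uniform transition matrix of order $q$. Its entries are at most $1/q$, and it has at most $\Delta/N^3$ nonzero entries per row. It is still within $N^{-3}$ of uniform.

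\begin{algorithm}[ht]
\caption{Construction of $G$}
\begin{algorithmic}
\STATE Split $N_0$ copies of $F_0$ into $s$ groups, as evenly as possible.
\STATE Join all pairs of vertices that lie in different groups.
\STATE If the result is disconnected, join its components by a tree of edges.
\STATE Call this graph $F$. It has $N$ vertices.
\STATE Replace each vertex $b$ of $F$ by a block: a copy of $\Gamma$ with nodes $(b,x)$.
\FOR{each edge $bb'$ of $F$ and each $(x,y)$ with $R_{xy}>0$}
\STATE add a \emph{link}: a new path of length $t$ from $(b,x)$ to $(b',y)$
\ENDFOR
\STATE Attach a path, the \emph{tail}, to one block node, so that there are $n$ nodes.
\end{algorithmic}
\end{algorithm}

The links have at most $tK\Delta/N$ edges, so there is room for the tail. The graph is simple. It is connected because $F$ and the bipartite support graph of $R$ are connected. Edges outside the blocks form an $O(1/N)$ fraction of all edges, and also of the edges at each block node. Therefore, inside a block,
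\begin{equation}\label{inside}
\pi_{(b,x)}=\frac{1+O(1/N)}{NK},\qquad P_{(b,x),(b,y)}\ge(1-O(1/N))(P_\Gamma)_{xy}.
\end{equation}
Since $|E|\le NK\Delta$, the ends $i,j$ of a link satisfy $\pi_iP_{ij}\ge1/(t2^tNK\Delta)$. Write $S_{[bb']}$ for the submatrix with rows in block $b$ and columns in block $b'$. For every $S$ and all adjacent $b,b'$ we get
\begin{equation}\label{link}
\langle R,S^+_{[bb']}\rangle\le\frac{t2^tN\Delta}{q}\sum_{i,j}\pi_iP_{ij}S^+_{ij}.
\end{equation}

\subsubsection*{The Yes case}
Use four separate colors in each group. If components were joined, permute the colors in each component to respect the new edges. This properly colors all but $\eps N$ vertices of $F$. Put
$$X_{(b,x),(b',y)}=\log n-Q_{xy}$$
if $b,b'$ have the same color and $x$ is interior. Set all other entries to zero. The rank is at most $12$ for $\Gamma_1$ and at most $4sr_1$ for $\Gamma_2$, so it is at most $d$.

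Let $i$ be an interior node of a colored block. Then
$$\sum_je^{X_{ij}}\le n+nN(K^\eps+Ke^{-z})\le nK^{2\eps}.$$
Crossing a link takes all $t$ steps of the window. So a node $j$ with $P_{ij}>0$ is of one of two kinds.
\begin{itemize}
\item It lies in the block of $i$, within $\Gamma$-distance $t$. Then $X_{ij}\ge\log n-1$, and the pair costs at most $2\eps\log K+1$.
\item It lies in an adjacent block or in no block. Then $X_{ij}=0$, and the pair costs at most $2\log n$.
\end{itemize}
All other rows are zero and cost $\log n$. By (\ref{inside}), pairs of the first kind have total frequency at least $1-2\eps-O(1/N)$. Thus $\lsm(X)\le7\eps\log n$.

\subsubsection*{The No case}
The links constrain only a sparse set of entries. The next lemma extends their effect to most blocks.

\begin{lemma}\label{bounded}
Let $F_0$ be a No instance. Let $S$ have rank at most $r$, and suppose that
$$\langle R,S^+_{[bb']}\rangle\le N^{c_0+5},\qquad\mean S^-_{[bb']}\le1$$
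for all adjacent $b,b'$. Then for at least $(1-2\eps)N$ blocks $b$ there are sets $I,J$ of size at least $(1-\eps)K$ with $|S_{[bb]}|\le B$ on $I\times J$.
\end{lemma}
\begin{proof}
We use the reweighting lemma of Cohen et al. \cite[Lemma 1]{cohen}. Given a matrix with $r$ columns and $\alpha>0$, one can multiply at most $r/\alpha$ rows by factors in $[0,1]$ so that all leverage scores are at most $\alpha$. That is, every vector $f$ in the new column space satisfies $f_x^2\le\alpha|f|^2$ for all $x$.

Write $S$ as a product of two factors with $r$ columns. In each factor, reweight the rows of each block separately, with $\alpha=r/(\eps K)$. Let $S'$ be the new product. In each block at most $\eps K$ rows and $\eps K$ columns have changed, and the hypotheses still hold for $S'$.

For $Y=S'_{[bb']}$, apply the leverage bound to columns and then to rows. This gives $\|Y\|_{\max}^2\le\alpha^2\|Y\|_F^2$, and so
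$$\|Y\|_{\max}\le(r/\eps)^2\mean|Y| .$$
If $b,b'$ are adjacent, (\ref{mix}) gives
$$\mean|Y|=\mean Y+2\mean Y^-\le N^{c_0+5}+N^{-3}\sqrt r\,\|Y\|_{\max}+2 .$$
Since $r=O(\sqrt N)$, these two bounds imply $\|Y\|_{\max}\le\theta:=N^{c_0+7}$.

Let $(i_b,j_b)$ be the position of an entry of largest absolute value in $S'_{[bb]}$. Put $Z_{bb'}=S'_{i_bj_{b'}}$. Then $\rank Z\le r$, and $|Z_{bb'}|\le\theta$ on the edges of $F$. Erasing the entries between different groups changes $Z$ by at most $N\theta$ in operator norm. So the diagonal submatrices of the $s$ groups have, in total, at most $r$ singular values above $N\theta$. By (\ref{rank}), at most $\eps s/2$ groups have more than $D_0$ of them. Those groups contain at most $\eps N$ vertices.

In every other group, $Z$ is entrywise within $N\theta$ of a matrix of rank at most $D_0$. Divide that matrix by $2N\theta$, and apply the No condition to each copy of $F_0$. For all but an $\eps$ fraction of the vertices $b$ in the copy, we get $|Z_{bb}|\le(4D_0+1)N\theta\le B$. For these blocks, let $I$ and $J$ be the unchanged rows and columns.
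\end{proof}

Now let $\rank X\le Cd$. We may assume that $\lsm(X)\le\log n$. Put
$$S_{ij}=\log\sum_{j'}e^{X_{ij'}}-X_{ij}.$$
Then $S\ge0$, $\rank S\le r$ and $\sum_je^{-S_{ij}}=1$. By (\ref{link}), $\langle R,S_{[bb']}\rangle=O(N^{c_0+4}\log n)\le N^{c_0+5}$ for adjacent blocks. So Lemma \ref{bounded} applies, and Lemma \ref{block}(b) applies to each block that it provides. By (\ref{inside}) and $n\le K^{1+\eps}$,
$$\lsm(X)\ge(1-O(1/N))(1-2\eps)(1-5\eps)\log K\ge(1-9\eps)\log n .$$
The reduction is deterministic and runs in polynomial time. Rescaling $\eps$ proves Theorem \ref{main}. \qed

\section{Discussion}
Theorem \ref{main} applies to every polynomial-time method, including a truncated SVD of any efficiently computable matrix and polynomially many gradient steps. Unless $\mathrm P=\mathrm{NP}$, none of them approximates the best perplexity within $n^{1-\eps}$ on all graphs. For randomized methods the assumption is $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $d$, no constant number of extra dimensions helps, so Theorem \ref{ns} has no softmax analogue.

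The bound $d\le n^c$ is needed. Let $\eps<1/10$ and suppose $l_0\le\eps\log n$. By Markov's inequality, the pairs with $P_{ij}\ge n^{-4\eps}$ have total frequency at least $3/4$. Each row has at most $n^{4\eps}$ of them. Take the $H_j$ to be normalized random sign vectors of dimension $d\ge n^{5\eps}$, and let $W_i$ be $\log n$ times the sum of the $H_j$ over these pairs. By Hoeffding's inequality, with high probability $X_{ij}$ is within $1$ of $\log n$ on these pairs and within $1$ of zero elsewhere. Hence $\PP_d=O(n^{1/4+4\eps})$. For such $d$, computing $l_0$ separates the two cases of Theorem \ref{main}.

One might hope that the difficulty disappears when the factorization of \cite{yangliu} exists in low dimension. The quantity $\lsm(X)-l_0$ measures this, since it is the average Kullback--Leibler divergence between the rows of $P$ and the softmax rows of $X$. One may also ask whether the additive error in Theorem \ref{ns} can be made multiplicative.

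Both questions are answered by the 2-to-1 theorem with \emph{perfect completeness}, which replaces value $1-\zeta$ by value $1$. A proof appears in the recent preprint \cite{openai}; see \cite{fmw} for 4-to-1 games. We state it as a hypothesis. Theorems \ref{ns} and \ref{main} do not use it.

\begin{theorem}\label{perfect}
Assume the 2-to-1 theorem with perfect completeness. Fix $t,k\ge1$, $D\ge13$ and $0<\eps<1/2$. Unless $\mathrm P=\mathrm{NP}$, the following hold.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm finds a $D$-dimensional embedding of perplexity at most $n^{1-\eps}$, even when promised that some $X$ of rank at most $12$ has $\lsm(X)\le l_0+\eps\le\eps\log n$.
\item[(b)] For some $c>0$, no polynomial-time algorithm always finds a $D$-dimensional embedding with Negative Sampling loss at most $n^c\inf_{\rank X\le13}\lns(X)$.
\end{enumerate}
\end{theorem}
\begin{proof}
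Run the construction with $d=12$, $C=D$ and a sufficiently small $\eps$. The blocks are copies of $\Gamma_1$. In the Yes case all of $F$ is now $4$-colored. Number all cliques of $G$ by distinct integers. Put
$$X_{ij}=2\log n-z(\iota(i)-\iota(j))^2$$
for block nodes of the same color, and zero elsewhere. Then $\rank X\le12$. Its entries equal $2\log n$ within a clique, equal $0$ on all other pairs with $P_{ij}>0$, and are at most $0$ on the rest.

(a) Pairs not within a clique have total frequency $O(1/N)$, and each costs $O(\log n)$. So $\lsm(X)\le\log\Delta+o(1)$. Now $l_0$ is the conditional entropy of the end of a walk given its start. Conditioning also on the penultimate node gives
$$l_0\ge\sum_i\pi_i\log\deg(i)\ge\log\Delta-o(1).$$
Since $\Delta\le n^\eps$, the promise holds. The No case is unchanged.

(b) Take $q=1$ and omit the tail. Formulas (\ref{inside}) and (\ref{link}) and Lemma \ref{bounded} remain valid. Pairs not within a clique now have total frequency $O(N^{c_0+1}/\Delta)$. A negative pair lies within a clique with probability $O(\Delta/K)=O(1/\Delta)$. In the Yes case, subtracting $\log n$ from every entry of $X$ therefore gives rank at most $13$ and loss
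$$O(N^{c_0+1}\log n/\Delta)\le N^{c_0+2}/\Delta .$$

In the No case, suppose that some $X$ of rank at most $D$ has $\lns(X)\le N^{c_0+3}/\Delta$. Since $\phi(x)\ge x^+$, (\ref{inside}) and (\ref{link}) show that $S=-X$ satisfies the hypotheses of Lemma \ref{bounded}. Fix a block that the lemma provides. Statement (\ref{class}) holds there, as it used only the rank and the bound $|S|\le B$.

If the pairs in (\ref{class}) with $X_{xy}\le0$ have probability at least $1/4$, the first sum in $\lns$ is $\Omega(1/N)$. Otherwise at least $K/4$ rows have a large class on which $X\ge-2$, and the second sum is $\Omega(1/(N^2z))$. Both bounds exceed $N^{c_0+3}/\Delta$, because $\Delta\ge z^4$ and $z\ge B$. This is a contradiction. So the two cases differ by a factor of at least $N=n^{\Omega(1)}$.
\end{proof}

These are asymptotic worst-case results, and they are consistent with the guarantees for block models. The dimension in Theorem \ref{ns} is too large for practical use. We have not treated Hierarchical Softmax, dimensions below $12$, or softmax embeddings whose dimension exceeds $d$ by more than a constant factor.

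\end{document}
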